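\documentclass[final]{siamltex}

\usepackage{amssymb,amsmath}
\usepackage{algorithm,algorithmic}

\newcommand{\Alg}{\mathit{Alg}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}

\title{A Simple Reduction from Classical Matrix Multiplication to Classical Cholesky Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The running time of a matrix factorization is often governed by the data it moves. Ballard, Demmel, Holtz and Schwartz showed that every classical ($O(n^3)$, unpivoted) Cholesky algorithm of order $n$, sequential or parallel, yields a classical matrix multiplication algorithm of order $n/3$ whose bandwidth cost is larger by at most a constant factor. Their proof runs the factorization in a non-distributive extension of the real numbers. We give a proof of a few lines that uses only ordinary arithmetic: keep the data movement of the Cholesky algorithm and discard the terms that the matrix product does not need. The resulting algorithm inherits the data layout, and has the same memory requirement, bandwidth cost and latency cost as the original.
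\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{A SIMPLE REDUCTION TO CHOLESKY DECOMPOSITION}{A SIMPLE REDUCTION TO CHOLESKY DECOMPOSITION}

\section{Introduction}

The Cholesky decomposition of a real symmetric positive definite matrix $T$ is the factorization $T=L\cdot L^T$ in which $L$ is lower triangular with positive diagonal. Our subject is the communication needed to compute it. Ballard, Demmel, Holtz and Schwartz \cite{BDHS10} bounded this communication from below by a reduction from matrix multiplication. The purpose of this paper is to give a simpler proof of their reduction theorem.

\subsection{Communication model}
\label{sec:model}

We use the two machine models of \cite{BDHS10}. A sequential machine does arithmetic in a fast memory of $M$ words. The $n$-by-$n$ input starts in a slow memory, and $M<n^2$. A parallel machine has $P$ processors, each with a local memory of $M=O(n^2/P)$ words, and the input starts spread among them (the ``2D case''). In both models words travel in \emph{messages} of at most $M$ words. The \emph{bandwidth cost} counts words and the \emph{latency cost} counts messages; in the parallel case both are counted along the critical path. Our reduction uses only the fact that these costs are determined by the schedule of data movements, whatever values the words contain.

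For a given $n$ and a given machine, we regard an algorithm as a list of arithmetic and data movement instructions for each processor. As in \cite{BDHS10}, rewriting an algorithm is done off-line and is free. Algorithms that are scheduled at run time are covered too: record the data movements and the arithmetic of any one run, for instance a cheapest one. Every run of a classical algorithm evaluates the same formulas, so the record is itself a classical algorithm, valid for all inputs, with the costs of that run.

\subsection{Communication Lower Bounds}

An algorithm is \emph{classical} if it evaluates the textbook formulas, with each sum taken in any order. Pivoting and Strassen-like uses of distributivity are excluded. This is the class considered in \cite{BDHS10}, and the formulas are recalled in \S\ref{sec:lowerbound}.

\begin{theorem}[Main Theorem]
\label{thm:main}
Let $n\geq 3$ and $m=\lfloor n/3\rfloor$. Every classical algorithm $\Alg$ for $n$-by-$n$ Cholesky decomposition, sequential or parallel, can be transformed into a classical algorithm $\Alg'$ for $m$-by-$m$ matrix multiplication that inherits the data layout of $\Alg$, uses the same memory, and has the same bandwidth and latency costs.
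\end{theorem}

This is the Main Theorem of \cite{BDHS10}, with its constant factor equal to $1$ and with latency included. It gives the bandwidth cost lower bounds $\Omega(n^3/M^{1/2})$ in the sequential case and, for $P$ above a constant, $\Omega(n^2/P^{1/2})$ in the 2D case.

\subsection{Earlier Proofs}

The lower bounds for classical matrix multiplication are due to Hong and Kung \cite{HK81} and to Irony, Toledo and Tiskin \cite{ITT04}. They pass to LU decomposition through a $3$-by-$3$ block matrix whose factors contain $A\cdot B$ \cite{DGHL08}. The analogous matrix for Cholesky decomposition has $A\cdot A^T$ in a diagonal block, and forming that block is as hard as the product one wants.

The proof in \cite{BDHS10} gets around this by adjoining two quantities $0^*$ and $1^*$ to the reals. It defines four operation tables, checks which laws of arithmetic survive, factors a matrix with starred entries, and shows by an induction over the blocks that no starred value reaches the answer. We take two ideas from that paper. One is to hold the operands and the product in the three off-diagonal blocks. The other, which is the closest precedent for our argument, is the remark that a deterministic schedule can be pruned off-line by propagating the starred values through it. There the starred arithmetic both defines the pruned program and proves it correct. Here we write down a pruned program directly. Since this program is not required to factor any matrix, $A\cdot A^T$ never arises, and none of the steps just listed is needed.

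The lower bounds for Cholesky decomposition were later proved without a reduction, by cutting a run into segments and bounding the number of products in each. This is done in \cite{BDHS11} with the Loomis--Whitney inequality, and in \cite{BEVL22} with the optimal sequential constant. These proofs also concentrate on the products $L(i,k)L(j,k)$, and they give better constants than ours, but they do not turn the given algorithm into a multiplication algorithm. Restricting a schedule to part of a computation is likewise a known technique. Elango et al.\ \cite{ERPRS14} develop it for a pebble game, with additive corrections for the inputs and outputs of the part.

In \S\ref{sec:lowerbound} we give the reduction, prove Theorem~\ref{thm:main}, and derive the lower bounds. We conclude in \S\ref{sec:conclusion}.

\section{Communication Lower Bounds}
\label{sec:lowerbound}

A classical algorithm for $A\cdot B$ forms every product $A(i,k)B(k,j)$ and, for each $(i,j)$, adds these products in some order. It may copy and move words as it likes. We wish to transfer the following bound, which is used for the corollaries but not for the Main Theorem.

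\begin{theorem}[{\cite{ITT04}}]
\label{thm:ITT}
When two $m$-by-$m$ matrices are multiplied classically on $P$ processors with $M$ words of memory each, some processor sends or receives at least
$$\frac{m^3}{2\sqrt{2}\,PM^{1/2}}-M$$
words. On a sequential machine, the same expression with $P=1$ is a lower bound on the number of words moved between fast and slow memory.
\end{theorem}

\paragraph{Classical Cholesky Algorithms}
For $1\leq j\leq i\leq n$, the entries of $L$ are given by
\begin{gather}
S(i,j)=T(i,j)-\sum_{k<j}L(i,k)L(j,k), \label{eq:sum}\\
L(j,j)=\sqrt{S(j,j)},\qquad L(i,j)=S(i,j)/L(j,j)\quad (i>j). \label{eq:scale}
\end{gather}
We call $T(i,j)$ and the products in (\ref{eq:sum}) the \emph{terms} of position $(i,j)$. A classical Cholesky algorithm performs all the operations in these formulas, combining the terms of each position in any order and with any bracketing.

\paragraph{The Reduction}
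Let $m=\lfloor n/3\rfloor$ and
$$K=\{1,\dots,m\},\qquad J=\{m+1,\dots,2m\},\qquad I=\{2m+1,\dots,3m\}.$$
Index the $m$-by-$m$ matrices $A$ and $B$ by $I\times K$ and $K\times J$, so that $A\cdot B$ is indexed by $I\times J$. Algorithm~\ref{alg:reduction} converts a classical Cholesky algorithm $\Alg$ into a program $\Alg'$ that acts on the rows and columns $K,J,I$ as follows, where $*$ marks a block whose contents are ignored:
$$
\begin{pmatrix} * & & \\ B^T & * & \\ A & * & * \end{pmatrix}
\longmapsto
\begin{pmatrix} 0 & & \\ B^T & 0 & \\ A & A\cdot B & 0 \end{pmatrix}.
$$

\begin{algorithm}
\caption{Matrix Multiplication on the Schedule of $\Alg$}
\label{alg:reduction}
\begin{algorithmic}[1]
\REQUIRE $A(i,k)$ stored where $\Alg$ expects $T(i,k)$, and $B(k,j)$ stored where $\Alg$ expects $T(j,k)$, for $(i,j,k)\in I\times J\times K$.
\STATE In the sums (\ref{eq:sum}), \emph{keep} the terms $T(i,k)$, $T(j,k)$ and $L(i,k)L(j,k)$ with $(i,j,k)\in I\times J\times K$. Use the constant $0$ in place of every other term, and turn every minus sign into a plus sign. \label{step:keep}
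\STATE Replace the operations (\ref{eq:scale}) by copies, so that $L=S$. \label{step:copy}
\STATE Run the resulting program $\Alg'$.
\RETURN the entries $L(i,j)$, $(i,j)\in I\times J$, where $\Alg$ leaves them.
\end{algorithmic}
\end{algorithm}

Steps \ref{step:keep} and \ref{step:copy} are the off-line rewriting. They leave no divisions or square roots, so $\Alg'$ is defined for all $A$ and $B$.\footnote{If $\Alg$ divides by first forming $1/L(j,j)$ and then multiplying, the first operation becomes a copy of $L(j,j)$ and the second a copy of $S(i,j)$.}

\begin{lemma}
\label{lem:correct}
$\Alg'$ is a classical algorithm for $A\cdot B$.
\end{lemma}

\begin{proof}
Words are routed in $\Alg'$ exactly as in $\Alg$, so each entry of $L$ is now the sum of the kept terms of its position. Let $i\in I$ and $j\in J$. For $k\in K$, each of the positions $(i,k)$ and $(j,k)$ keeps only its entry of $T$. Hence
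$$L(i,k)=A(i,k),\qquad L(j,k)=B(k,j).$$
Position $(i,j)$ keeps only products, one for each $k\in K$, since every such $k$ is less than $j$. Hence
$$L(i,j)=\sum_{k\in K}L(i,k)L(j,k)=\sum_{k\in K}A(i,k)B(k,j).$$
Apart from forming these products and adding them up, $\Alg'$ only writes zeros, copies words and moves words (adding zero is a copy). It is therefore classical.
\end{proof}

\paragraph{Communication Analysis}
The Main Theorem now follows.

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:main}.}
By Lemma~\ref{lem:correct}, $\Alg'$ multiplies $m$-by-$m$ matrices classically. Steps \ref{step:keep} and \ref{step:copy} change only arithmetic instructions. Each changed instruction reads a subset of its former operand locations and writes to its former destination. The input and output stay in place. Thus $\Alg'$ uses the memory of $\Alg$ and makes the same data movements in the same order, so its bandwidth and latency costs are those of $\Alg$. \hfill$\square$
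\medskip

In particular, the bounds of Theorem~\ref{thm:ITT} hold for $\Alg$ itself, with $m=\lfloor n/3\rfloor\geq n/5$. This recovers the two corollaries of \cite{BDHS10}. We write $W$ for the bandwidth cost of $\Alg$.

\begin{corollary}
\label{cor:sequential}
A sequential classical Cholesky algorithm with a fast memory of size $M<n^2$ has bandwidth cost $\Omega(n^3/M^{1/2})$ and latency cost $\Omega(n^3/M^{3/2})$.
\end{corollary}

\begin{proof}
The algorithm reads a whole triangle of $T$, so $2W\geq n^2>M$. Hence $3W\geq W+M\geq m^3/(2\sqrt{2}\,M^{1/2})$. The number of messages is at least $W/M$.
\end{proof}

\begin{corollary}
\label{cor:parallel}
Fix $\mu>0$, and let $P$ exceed a constant depending only on $\mu$. A classical Cholesky algorithm on $P$ processors with local memory size $M\leq\mu n^2/P$ has bandwidth cost $\Omega(n^2/P^{1/2})$ and latency cost $\Omega(P^{1/2})$.
\end{corollary}

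\begin{proof}
Some processor sends or receives at least
$$\frac{m^3}{2\sqrt{2}\,PM^{1/2}}-M\;\geq\;\frac{n^2}{250\sqrt{2\mu}\,P^{1/2}}-\frac{\mu n^2}{P}$$
words. For $P$ large in terms of $\mu$, the last term is at most half of the one before it. The transfers of one processor lie on a single path, which gives the bandwidth bound. Dividing by $M\leq\mu n^2/P$ gives the latency bound.
\end{proof}

The threshold on $P$ is implicit in the asymptotic notation of \cite{BDHS10} and cannot be dropped: when $P=2$, one processor may own the lower triangle and factor it alone.

\paragraph{Other Data Layouts}
Suppose that $A$, $B$ and $A\cdot B$ must be stored in a layout chosen in advance. Then we copy them into and out of place, as is done in \cite{BDHS10}. Sequentially, each entry of $A$ and $B$ is read once and written at most twice (twice if $\Alg$ uses both triangles of $T$), and each entry of $A\cdot B$ is read once and written once. This moves at most $8m^2\leq n^2\leq 2W$ words, so the total bandwidth cost is at most $3W$.

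In the 2D case each processor sends and receives $h=O(n^2/P)$ extra words, using $O(n^2/P)$ words of buffer space. These transfers fit into $h$ rounds of simultaneous one-word messages, because the edges of a bipartite multigraph of maximum degree at most $h$ can be split into $h$ matchings \cite{Konig16}. Under the hypotheses of Corollary~\ref{cor:parallel} we have $h=O(W)$, so the total bandwidth cost is again $O(W)$.

\section{Conclusion}
\label{sec:conclusion}

The schedule of a classical Cholesky algorithm is already a schedule for classical multiplication of matrices one third the size. Two features of (\ref{eq:sum}) account for this. The index set $k<j<i$ contains the cube $I\times J\times K$, and each operand of a product in that cube has its own entry of $T$, through which an arbitrary value can be supplied. Because the data movement is untouched, the reduction also preserves the traffic between every two levels of a memory hierarchy. Like the reduction of \cite{BDHS10}, it does not address algorithms that reorganize the computation by distributivity.

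\begin{thebibliography}{9}

\bibitem{BDHS10}
{\sc G.~Ballard, J.~Demmel, O.~Holtz, and O.~Schwartz},
{\em Communication-optimal parallel and sequential Cholesky decomposition},
SIAM J. Sci. Comput., 32 (2010), pp.~3495--3523; arXiv:0902.2537.

\bibitem{BDHS11}
{\sc G.~Ballard, J.~Demmel, O.~Holtz, and O.~Schwartz},
{\em Minimizing communication in numerical linear algebra},
SIAM J. Matrix Anal. Appl., 32 (2011), pp.~866--901; arXiv:0905.2485.

\bibitem{BEVL22}
{\sc O.~Beaumont, L.~Eyraud-Dubois, M.~V\'erit\'e, and J.~Langou},
{\em I/O-optimal algorithms for symmetric linear algebra kernels},
in Proc. ACM Symposium on Parallelism in Algorithms and Architectures, 2022; arXiv:2202.10217.

\bibitem{DGHL08}
{\sc J.~Demmel, L.~Grigori, M.~Hoemmen, and J.~Langou},
{\em Communication-optimal parallel and sequential QR and LU factorizations: theory and practice},
arXiv:0806.2159, 2008.

\bibitem{ERPRS14}
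{\sc V.~Elango, F.~Rastello, L.-N.~Pouchet, J.~Ramanujam, and P.~Sadayappan},
{\em On characterizing the data movement complexity of computational DAGs for parallel execution},
Inria Research Report 8522, 2014; arXiv:1404.4767.

\bibitem{HK81}
{\sc J.-W.~Hong and H.~T.~Kung},
{\em I/O complexity: The red-blue pebble game},
in Proc. 13th ACM Symposium on Theory of Computing, 1981, pp.~326--333.

\bibitem{ITT04}
{\sc D.~Irony, S.~Toledo, and A.~Tiskin},
{\em Communication lower bounds for distributed-memory matrix multiplication},
J. Parallel Distrib. Comput., 64 (2004), pp.~1017--1026.

\bibitem{Konig16}
{\sc D.~K\H{o}nig},
{\em \"Uber Graphen und ihre Anwendung auf Determinantentheorie und Mengenlehre},
Math. Ann., 77 (1916), pp.~453--465.

\end{thebibliography}

\end{document}
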